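# Competing with the Best Hidden Markov Model Under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning a sequence model from conditional queries under *misspecification*: the expert is an arbitrary distribution on strings of length $H$, and the learner must compete with the closest $S$-state hidden Markov model (HMM). Existing efficient algorithms for HMMs assume that the expert has exactly low rank. We remove this assumption. We first ask where the learner should search, since most of the best model's mass may lie on strings that the expert never produces. We prove that every HMM can be pruned, keeping almost all of its overlap with the expert, so that *splices* of a few expert rollouts cover what remains. We then give a local search algorithm over these splices. It achieves total variation error $\mathrm{OPT}+\varepsilon$ in time $\exp(O(\log^4(HSA/\varepsilon)))$, where $A$ is the alphabet size and $\mathrm{OPT}$ is the error of the best HMM. For mixtures of unambiguous HMMs, which include probabilistic deterministic automata, we obtain the same error in polynomial time.

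## 1 Introduction

Learning HMMs from passive samples is as hard as learning noisy parities (Kearns et al., 1994; Mossel and Roch, 2005). The problem becomes tractable when the learner can reset the expert to a chosen prefix and watch it continue (Kakade et al., 2023; Liu and Moitra, 2025). These algorithms assume that the expert has exactly the structure being learned.

An actual expert, such as a language model being distilled, can depart from the best HMM in three ways:

1. *Insertion*: it produces strings that the model does not.
2. *Deletion*: it avoids strings that the model produces.
3. *Weak overlap*: the two agree on only a small fraction of their mass.

A tournament over all HMMs handles all three, with error $3\,\mathrm{OPT}+\varepsilon$. However, it takes exponential time, and its guarantee is empty once $\mathrm{OPT}\ge 1/3$. We therefore ask:

> *Can a learner with conditional queries efficiently match the best HMM, however far the expert is from it?*

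Our starting point is an idea of Espinosa-Dice et al. (2025) from inverse reinforcement learning. Under misspecification, local search should start from a distribution that covers the best *realizable* policy, which need not resemble the expert. They rely on offline data to supply this coverage. We have no such data, and under deletion the best HMM can hide mass where no query will find it. We show that the coverage can be built from the expert alone, after a small change to the comparator.

> **Contribution 1.** Every HMM has a pruned version, with $O(S\log(1/\varepsilon))$ states, that loses $O(\varepsilon)$ overlap with the expert. Splices of $O(\log\frac1{\varepsilon\delta})$ expert rollouts cover all but $\delta$ of its mass (Theorem 4.1).

Coverage tells the learner where to search. It must still compress what it finds into a model that runs without the expert.

> **Contribution 2.** We give a quasi-polynomial-time algorithm with error $\mathrm{OPT}+\varepsilon$ against all $S$-state HMMs, for every expert (Theorem 5.4).

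The exponent is polylogarithmic in $1/\varepsilon$. The result therefore applies even when the best HMM explains only an inverse-polynomial fraction of the expert.

> **Contribution 3.** We achieve $\mathrm{OPT}+\varepsilon$ in polynomial time against mixtures of unambiguous HMMs (Theorem 6.1).

## 2 Related Work

**Learning from Conditional Queries.** Kakade et al. (2023) introduced conditional queries for HMMs, extending the automaton learning of Angluin (1987). The closest work to ours is Liu and Moitra (2025), who learn every exactly low-rank distribution in polynomial time. Their analysis absorbs inverse-polynomial estimation error, but gives no guarantee at constant misspecification. To our knowledge, no subexponential-time agnostic guarantee for general HMMs has appeared.

**Imitation Under Misspecification.** Swamy et al. (2023) and Ren et al. (2024) replace best responses with *competitive* responses found from resets. Espinosa-Dice et al. (2025) analyze this approach without realizability, under a completeness condition. We borrow competitive responses and the principle of covering the best realizable comparator, and we need no completeness condition. Rohatgi et al. (2025) and Jiang et al. (2026) study how misspecification error grows with the horizon in offline autoregressive learning.

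**Agnostic Density Estimation.** Minimum-distance estimators achieve factor 3 (Yatracos, 1985). For general finite classes, factor 2 is optimal when the learner only has samples (Chan et al., 2014; Bousquet et al., 2019). Queries allow us to reach factor 1.

**Techniques.** The renewal step in Theorem 4.1 follows the idea of Khas'minskii's lemma (1959): a bound that holds from every starting state yields an exponential tail. Our search uses the Frank–Wolfe method and the energy-increment arguments of Frieze and Kannan (1999) and Trevisan et al. (2009). Lemma C.1 is a classical version of the matrix product state sweep of Cramer et al. (2010), whose agnostic analysis is due to Bakshi et al. (2024). Section 6 also uses random Fourier features (Rahimi and Recht, 2007).

## 3 Sequence Imitation in the Misspecified Setting

**Notation.** The expert $P$ is a distribution on $\Sigma^H$, where $|\Sigma|=A\ge2$. By padding, we take $H=2^d$ with $d\ge1$. Fix $\varepsilon\in(0,1/2)$ and let $n=HSA/\varepsilon$. A *measure* is a nonnegative function on a finite set. We write
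$$|q|=\sum_y q(y),\qquad \langle q,r\rangle=\sum_y q(y)r(y),\qquad \mathrm{ov}(F,q)=\sum_y\min\{F(y),q(y)\}.$$
For distributions, $\mathrm{TV}(P,Q)=1-\mathrm{ov}(P,Q)$. Let $t_+=\max\{t,0\}$, and let $\mathrm{clip}$ denote truncation to $[-1,1]$.

**Comparators.** An $S$-state HMM starts in a fixed state $s_0$. At step $t$ it draws a token and a state $(y_t,s_t)$ from a law that depends on $t$ and $s_{t-1}$. This includes the usual definition, with a random initial state. Let $\mathrm{OPT}$ be the minimum of $\mathrm{TV}(P,Q)$ over such models.

**Access and Goal.** A conditional query on a prefix $x$ returns a token drawn from $P(\cdot\mid x)$. This law is arbitrary but fixed when $P(x)=0$. A *program* is a circuit that makes no queries. The learner must output a sampler that makes no queries, and the sampler need not be an HMM. We count real arithmetic, elementary functions and elementary random draws at unit cost.

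The following reduction also appears in Liu and Moitra (2025).

**Lemma 3.1 (Exact Probabilities).** *With $\mathrm{poly}(n)$ queries per evaluation, the learner can compute the exact conditional probabilities of a distribution $\bar P$ that satisfies $\mathrm{TV}(P,\bar P)\le\varepsilon$ with probability at least $1-\varepsilon$.*

From now on we replace $P$ by $\bar P$, which adds at most $2\varepsilon$ to the final error.

### 3.1 Why Deletion Is Hard

An HMM $Q^\star$ is useful to a learner because it splits, at every position, into a sum of $S$ products of a prefix measure and a suffix measure. Sampling can exploit this structure only where the sampling distribution covers $Q^\star$.

The part of $Q^\star$ that the expert covers is $\min\{P,Q^\star\}$, and this part generally has no such splitting. Thus $Q^\star$ has structure without coverage, while its useful part has coverage without structure. We need a comparator with both.

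## 4 Where Should the Learner Search?

We broaden the expert's distribution by allowing a rollout to restart from other expert prefixes. For $\delta\in(0,1)$, set
$$\theta=\frac{\varepsilon^2}{3H^2},\qquad m=\Big\lceil \frac{2S}{\theta^2}\ln\frac1\theta\Big\rceil,\qquad K=\frac{2mS}{\theta},\qquad J=\Big\lceil\log_2\frac1\varepsilon\Big\rceil,$$
$$S'=S(J+1),\qquad L=\Big\lceil 8(J+1)+8\ln\frac1\delta\Big\rceil,\qquad B=(HSKA)^L .$$

Draw *anchors* $x^1,\dots,x^m\sim P$. The probability of seeing a string $z$ after a restart at time $t$ is
$$\rho_t(z)=\frac1m\sum_{i=1}^m P(z\mid x^i_{1:t}),$$
which equals 1 for the empty string. For an interval $I=(a,b]$, define the *splice envelope*
$$F_I(y)=\sum_{j=1}^{L}\ \sum_{a=t_0<\dots<t_j=b}\ \prod_{i=1}^j SK\,\rho_{t_{i-1}}\big(y_{t_{i-1}+1:t_i-1}\big).$$
The last token of each piece is unconstrained. Dynamic programming evaluates $F_I(y)$ in time $\mathrm{poly}(n,L)$.

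**Theorem 4.1 (Splices Cover a Pruned HMM).** *We have $|F_I|\le B$. Fix any $S$-state HMM $Q^\star$. With probability at least $1-\varepsilon$ over the anchors, each interval $I$ has a class $\mathcal Q_I$ of at most $S'2^{S'}$ measures on $\Sigma^I$, each of mass at most 1, with the following properties.*

1. *(Overlap) Some $Q^\circ\in\mathcal Q_{(0,H]}$ satisfies $\mathrm{ov}(P,Q^\circ)\ge\mathrm{ov}(P,Q^\star)-2\varepsilon$.*
2. *(Splitting) If $I$ is split into consecutive intervals $I_1,I_2$, then each $q\in\mathcal Q_I$ is a sum of $S'$ products of a member of $\mathcal Q_{I_1}$ and a member of $\mathcal Q_{I_2}$.*
3. *(Coverage) Each $q\in\mathcal Q_I$ satisfies $\sum_y(q(y)-F_I(y))_+\le\delta$.*

Call a stretch of output a *surprise* if the HMM finds it much more likely than a restarted expert does. Surprises are rare on the overlap with $P$, so we would like to delete them. However, a finite-state machine cannot in general detect them.

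Instead, we mark the hidden states from which a surprise is *likely* before the next mark, and we delete runs with more than $J$ marks. This needs only a counter. A deleted run almost certainly contains a surprise, so little overlap is lost. A surviving run has few surprises, so a few restarts explain it. The pruning is used only in the analysis.

## 5 Local Search Over Splices

### 5.1 Reward-Agnostic Detectors

Our local search step must work for any bounded reward.

**Definition 5.1 (Detector).** Let $\pi$ be a distribution with full support, and let $\mathcal Q$ be a nonempty class of measures of mass at most 1. An $(\alpha,\gamma)$-*detector* for $(\mathcal Q,\pi)$ has query access to a function $r$ with values in $[-1,1]$. It does one of two things:

- It returns a program $u$, with values in $[-1,1]$, such that $\mathbb E_\pi[ur]\ge\gamma$.
- It returns "none", in which case $|\langle q,r\rangle|\le\alpha$ for all $q\in\mathcal Q$.

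We say that $\pi$ $(\Gamma,\alpha)$-*covers* $\mathcal Q$ if $\sum(q-\Gamma\pi)_+\le\alpha$ for all $q\in\mathcal Q$.

Throughout, $\alpha,\gamma\in(0,1]$ and $\Gamma\ge1$. Each sampling estimate fails with probability at most $\beta$. The next two lemmas hold when no estimate fails, and we choose $\beta$ at the end.

A detector supplies competitive responses, which suffice to maximize overlap.

**Lemma 5.2 (Fit).** *Suppose we have an $(\alpha,\gamma)$-detector for $(\mathcal Q,\pi)$, samples from $\pi$, and query access to $F/\pi$ for a measure $F$. With $\mathrm{poly}(1/\alpha,1/\gamma,\log(1/\beta))$ calls and samples, we can find a program $w$ with values in $[\alpha,\alpha+1/\gamma]$ such that*
$$\mathrm{ov}(F,\pi w)-(|\pi w|-1)_+\ \ge\ \mathrm{ov}(F,q)-7\alpha\qquad\text{for all }q\in\mathcal Q.$$

Detectors for two adjacent blocks combine into a detector for their union.

**Lemma 5.3 (Product).** *Suppose $(\mathcal A,\mu)$ and $(\mathcal B,\nu)$ both have $(\alpha,\gamma)$-detectors, and each distribution $(\Gamma,\alpha)$-covers its class. Let $\sigma=\alpha^2/(8\Gamma^4)$. Then $(\{a\otimes b:a\in\mathcal A,b\in\mathcal B\},\ \mu\otimes\nu)$ has an $(18\alpha,\sigma^2/4)$-detector.*

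*For some $N=\mathrm{poly}(\Gamma,1/\alpha,1/\gamma,\log(|\mathcal A||\mathcal B|/\beta))$, it uses at most $N$ detector calls, samples and direct queries. It answers each query of a called detector with at most $N$ queries and program evaluations. Its output is at most $N$ times as large as the programs those detectors return.*

Two features of Lemma 5.3 matter. The new advantage $\sigma^2/4$ does not depend on $\gamma$, so it does not deteriorate through the recursion. Also, the error $\alpha$ is never multiplied by $\Gamma$. This is essential because the uncovered mass in Theorem 4.1 can be far larger than $1/\Gamma$.

### 5.2 The Algorithm

We call our algorithm **S**pliced **I**mitation **T**hrough **A**ugmented **R**esets (`SITAR`). It works upward through the dyadic blocks of $(0,H]$. For each block $I$ it learns a sampler $R_I$ that covers $\mathcal Q_I$, and that sampler becomes the reset distribution for the next level. Set
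$$\alpha_\ell=\varepsilon\,(145S')^{\ell-d},\qquad \delta=\alpha_0,\qquad \Gamma=44B/\alpha_0 .$$

> **Algorithm 1: `SITAR`**
>
> 1. Draw the anchors. For each block of length 1, let $R_I$ be uniform.
> 2. For $\ell=1,\dots,d$, and for each dyadic block $I$ of length $2^\ell$ with halves $I_1,I_2$:
>    - Let $\pi=R_{I_1}\otimes R_{I_2}$ and $\alpha'=18S'\alpha_{\ell-1}$. Build a detector by Lemma 5.3.
>    - If $\ell<d$, call Fit $\lceil4B/\alpha'\rceil$ times, each time on the part of $F_I$ that is not yet covered. Let $w$ be the sum of the outputs, and set $R_I\propto\pi w$.
>    - If $\ell=d$, call Fit on $P$ to obtain $w$. Return $\widehat Q\propto\pi w$.

Appendix B.4 explains how the normalizing constants are estimated.

### 5.3 Does Local Search Match the Best HMM?

**Theorem 5.4 (Guarantee for `SITAR`).** *For every expert $P$, `SITAR` run with accuracy $\varepsilon/9$ returns, with probability at least $1-\varepsilon$, a sampler for a distribution $\widehat Q$ with*
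$$\mathrm{TV}(P,\widehat Q)\le\mathrm{OPT}+\varepsilon .$$
*Training, and each later draw, take expected time*
$$\exp\Big(O\big(\log H\cdot\log n\cdot(\log\tfrac1\varepsilon+\log H\log S')\big)\Big)\le\exp\big(O(\log^4 n)\big).$$

**Misspecification Error.** The coefficient of $\mathrm{OPT}$ is exactly 1. The guarantee holds for all values of $\mathrm{OPT}$, and the learner does not need to know it.

**Computation.** The factor $\log H$ is the depth of the recursion. The factor $\log n$ is the price of one restart. The last factor is the number of restarts.

## 6 When Is Polynomial Time Possible?

Call an HMM *unambiguous* if each string has at most one state path of positive probability. Examples include product distributions, Markov chains and probabilistic deterministic automata. Learning this class from samples is still as hard as learning noisy parities (Kearns et al., 1994).

**Theorem 6.1 (Mixtures of Unambiguous HMMs).** *For every expert $P$, conditional queries suffice to find, with probability at least $1-\varepsilon$, a sampler for $\widehat Q$ with*
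$$\mathrm{TV}(P,\widehat Q)\le\inf_Q\mathrm{TV}(P,Q)+\varepsilon,$$
*where $Q$ ranges over mixtures of $k$ unambiguous $S$-state HMMs. Training, and each later draw, take expected time $\mathrm{poly}(H,A,S,k,1/\varepsilon)$.*

For an unambiguous $Q$, every power $Q^{1/2+i\omega}$ has low rank at every position. The truncation of $Q$ to a reset distribution is an average of such powers times known functions. Hence truncation preserves enough structure to build a detector in a single sweep.

## 7 Discussion

Broadening the reset distribution makes agnostic learning of HMMs possible without offline data or a completeness condition. Splicing supplies the broader distribution, and pruning supplies a comparator that it covers.

Our results have three limitations. For general HMMs the running time is quasi-polynomial, and we do not know whether polynomial time is possible. The pruning uses hidden states, so it does not extend to the signed low-rank models of Liu and Moitra (2025). Finally, both learners are improper.

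## References

- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. arXiv:2411.04283, 2024.
- O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
- S. Chan, I. Diakonikolas, R. Servedio, X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. *NeurIPS*, 2014.
- M. Cramer et al. Efficient quantum state tomography. *Nature Communications*, 2010.
- N. Espinosa-Dice, S. Choudhury, W. Sun, G. Swamy. Efficient imitation under misspecification. *ICLR*, 2025.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- T. Jiang, H. Zhang, Y. Li, S. Cai. Square-root error amplification in proper autoregressive learning. arXiv:2611.40738, 2026.
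- S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
- R. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 1959.
- A. Liu, A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.
- E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- J. Ren, G. Swamy, Z. S. Wu, J. A. Bagnell, S. Choudhury. Hybrid inverse reinforcement learning. *ICML*, 2024.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*, 2025.
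- G. Swamy, D. Wu, S. Choudhury, J. A. Bagnell, Z. S. Wu. Inverse reinforcement learning without reinforcement learning. *ICML*, 2023.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## A Proofs of Sections 3 and 4

### A.1 Proof of Lemma 3.1

The first time a prefix $x$ is needed, query it $N=\lceil AH^2/\varepsilon^4\rceil$ times and store the empirical law as $\bar P(\cdot\mid x)$. This is equivalent to sampling at every prefix in advance. Coupling the two processes until they first disagree gives
$$\mathbb E\,\mathrm{TV}(P,\bar P)\le\sum_{t<H}\sum_{x\in\Sigma^t}P(x)\,\mathbb E\,\mathrm{TV}\big(P(\cdot\mid x),\bar P(\cdot\mid x)\big)\le H\sqrt{A/N}\le\varepsilon^2 .$$
Markov's inequality completes the proof. ∎

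### A.2 Proof of Theorem 4.1

A partition into $j$ pieces contributes mass $(SKA)^j$ to $F_I$, and there are at most $H^{j-1}$ such partitions. Summing over $j\le L$ gives $|F_I|\le B$.

A *run* is a sequence of tokens and hidden states. Let $Q^\star(z\mid t,s)$ be the probability of emitting $z$ next, from state $s$ at time $t$. An interval $(t,t']$ is a *surprise* for a run if
$$Q^\star(y_{t+1:t'}\mid t,s_t)>K\rho_t(y_{t+1:t'}).$$
Let $G$ be the law of a run of $Q^\star$, reweighted by $\min\{1,P(y)/Q^\star(y)\}$. Its marginal on tokens is $\min\{P,Q^\star\}$.

**Step 1: Surprises are rare under $G$.** Fix $t<t'$. Let $G(x,s,z)$ be the mass of runs with $y_{1:t}=x$, $s_t=s$ and $y_{t+1:t'}=z$. Writing $b=Q^\star(z\mid t,s)$, we have
$$G(x,s,z)\le\min\{P(x)P(z\mid x),\ Q^\star(x)\,b\}.$$

Prefixes with $Q^\star(x)>P(x)/\theta$ have $P$-mass at most $\theta$, and hence $G$-mass at most $\theta$. Let $g(s,z)$ be the sum of $G(x,s,z)$ over all other prefixes. Pairs with $g(s,z)\le\theta b/S$ have total $g$-mass at most $\theta$.

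Fix any remaining pair $(s,z)$. For $x\sim P$, let $X=\min\{P(z\mid x)/b,\,1/\theta\}$. The display above gives $\mathbb EX\ge g(s,z)/b>\theta/S$. Since $X\le1/\theta$,
$$\Pr[X\ge\theta/(2S)]\ge\theta^2/(2S).$$
By the choice of $m$, some anchor has $X\ge\theta/(2S)$, except with probability $\theta$. In that case $\rho_t(z)\ge b/K$, so the pair is not a surprise.

Summing over at most $H^2$ intervals, the expected $G$-mass of runs containing a surprise is at most $3\theta H^2=\varepsilon^2$. With probability at least $1-\varepsilon$, this mass is at most $\varepsilon$. Fix such anchors.

**Step 2: Pruning.** We mark nodes $(t,s)$ by backward induction on $t<H$. Run the HMM from $(t,s)$, and let $\tau$ be the first later time at which it reaches a marked node or time $H$. Mark $(t,s)$ if
$$\Pr\big[(t,t']\text{ is a surprise for some }t'\le\tau\big]\ge\tfrac12 .$$
This rule depends only on marks at later times.

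Add a counter for the number of marked nodes entered, and delete a run when the counter exceeds $J$. The resulting chain has $S'$ states. For $I=(a,b]$, a state $v$ and a set of states $V$, let $q_{I,v,V}(y)$ be the probability that the chain, started from $v$ at time $a$, emits $y$, survives, and ends in $V$. These measures form $\mathcal Q_I$. Property 2 is the identity
$$q_{I,v,V}=\sum_{v'}q_{I_1,v,\{v'\}}\otimes q_{I_2,v',V}.$$
Let $Q^\circ\in\mathcal Q_{(0,H]}$ be the token measure of all surviving runs from the initial state.

**Step 3: Overlap.** Condition on the past at a visit to a marked node. With probability at least $1/2$, a surprise starts there and finishes no later than the next mark. Applying this at successive marks, the $Q^\star$-probability of entering $J+1$ marks with no surprise is at most $2^{-J}\le\varepsilon$.

Together with Step 1, deleted runs have $G$-mass at most $2\varepsilon$. The token marginal of $G$ on surviving runs is bounded by both $P$ and $Q^\circ$. This proves Property 1.

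**Step 4: Coverage.** Run the unpruned HMM on $I=(a,b]$ from any state, and cut the run into pieces. Set $t_0=a$. Let $t_i$ be the first $t>t_{i-1}$ such that $(t_{i-1},t]$ is a surprise, $(t,s_t)$ is marked, or $t=b$. By minimality,
$$Q^\star(y_{t_{i-1}+1:t_i-1}\mid t_{i-1},s_{t_{i-1}})\le K\rho_{t_{i-1}}(y_{t_{i-1}+1:t_i-1}).$$

Fix the output $y$, the cut times $t_0,\dots,t_j$, and the states at the starts of the pieces. By the Markov property, the runs with these data have mass at most the product of the right-hand sides. There are at most $S^j$ choices of states. Hence runs with at most $L$ pieces give $y$ mass at most $F_I(y)$.

It remains to bound the probability of surviving with more than $L$ pieces. Call a piece *good* if it starts at a marked node or is not a surprise. By the marking rule, each piece is good with conditional probability at least $1/2$.

A surviving run has at most $J+1$ pieces that start at a mark. It also has at most $J+1$ pieces that are not surprises, since each ends at a mark or at $b$. So it has at most $2J+2\le L/4$ good pieces. The probability in question is therefore at most
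$$\Pr[\mathrm{Bin}(L,\tfrac12)\le L/4]\le e^{-L/8}\le\delta .$$
This proves Property 3. ∎

## B Proofs of Section 5

We write $(f,g)_\nu=\mathbb E_\nu[fg]$, with norm $\|\cdot\|_\nu$. All estimates use fresh samples and Lemma D.1.

### B.1 Proof of Lemma 5.2

Let $\phi=F/\pi$. Let $s$ be the convex function with $s(0)=0$ and $s'(t)=\min\{1,t_+/\alpha\}$. Then $t_+-\alpha/2\le s(t)\le t_+$. For a real function $f$ and a scalar $m$, define
$$\Phi(f,m)=\mathbb E_\pi\, s(\phi-f)+s(m-1).$$

Start from $(f,m)=(0,0)$, and let $\eta=\alpha^2\gamma^2/4$. In each round, call the detector on $r=s'(\phi-f)-s'(m-1)$.

- If it returns $u$, let $U=u/\gamma$, and let $m'$ be an empirical mean within $\alpha$ of $\mathbb E_\pi U$.
- If it returns "none", let $U=0$ and $m'=0$.

Then update $(f,m)\leftarrow(1-\eta)(f,m)+\eta(U,m')$.

Fix $q\in\mathcal Q$. In both cases $\mathbb E_\pi[rU]\ge\langle q,r\rangle-\alpha$; in the first case the left side is at least 1. Therefore
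$$\nabla\Phi\cdot(U,m')\le-\mathbb E_\pi[rU]+\alpha\le\nabla\Phi\cdot(q/\pi,|q|)+2\alpha .$$

Let $\Delta=\Phi(f,m)-\Phi(q/\pi,|q|)$. The derivative $s'$ is $1/\alpha$-Lipschitz, and $|U-f|$ and $|m'-m|$ are at most $2/\gamma$. Convexity and smoothness give
$$\Delta_{\rm new}\le(1-\eta)\Delta+2\alpha\eta+\frac{4\eta^2}{\alpha\gamma^2}=(1-\eta)\Delta+3\alpha\eta .$$
Initially $\Delta\le|q|\le1$. After $\lceil\eta^{-1}\ln(1/\alpha)\rceil$ rounds, $\Delta\le4\alpha$. Since $|m-\mathbb E_\pi f|\le\alpha$, removing the smoothing yields
$$\mathbb E_\pi(\phi-f)_++(\mathbb E_\pi f-1)_+\le\sum(F-q)_++6\alpha .$$

Replacing $f$ by $f_+$ lowers the first term by $\mathbb E_\pi(-f)_+$ and raises the second by at most that amount. Taking $w=f_++\alpha$ costs at most another $\alpha$. The identity $\sum(F-q)_+=|F|-\mathrm{ov}(F,q)$, applied to $q$ and to $\pi w$, completes the proof. ∎

### B.2 Finding a Shared Feature

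Let $\mu$ and $\nu$ have domains $X$ and $Z$. The next lemma turns a detector for one function into a search for a feature shared by many functions.

**Lemma B.1.** *Assume the hypotheses of Lemma 5.3, with query access to $f:X\times Z\to[-1,1]$. Within the resource bounds of that lemma, and using only the detector on $Z$, we can do one of the following:*

- *return a program $v:Z\to[-1,1]$ with $\mathbb E_{x\sim\mu}(f(x,\cdot),v)_\nu^2\ge\sigma^2$; or*
- *return "none", in which case $|\langle a\otimes b,f\rangle|\le6\alpha$ for all $a\in\mathcal A$ and $b\in\mathcal B$.*

*Proof.* Draw $x_1,\dots,x_M\sim\mu$ and write $f_i=f(x_i,\cdot)$. Let $\mathrm{avg}$ denote the average over sample indices. For polynomially large $M$, the following two facts hold.

(a) For each $b\in\mathcal B$, the sample mean of $(|\langle b,f(x,\cdot)\rangle|-3\alpha)_+$ is within $\alpha/\Gamma$ of its mean under $\mu$. This follows from a union bound.

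(b) For all $\|v\|_\nu\le1$, the sample mean of $(f(x,\cdot),v)_\nu^2$ is within $\sigma^2$ of its mean under $\mu$. This follows from Lemma D.1 applied to $f_i\otimes f_i$ in the Hilbert–Schmidt norm.

Maintain programs $g_i:Z\to[-1,1]$, initially zero, and the potential $\Psi=\mathrm{avg}_i\|f_i-g_i\|_\nu^2\le1$. Repeat the following steps.

1. For each $i$, call the detector on $(f_i-g_i)/2$. While it returns some $u$, set $g_i\leftarrow\mathrm{clip}(g_i+2\gamma u)$ and call it again.
2. For all $i,k$, estimate $(g_i,g_k)_\nu$ and $(f_i,g_k)_\nu$ to within $\sigma/2$. Call the estimates $G_{ik}$ and $E_{ik}$.
3. If $\mathrm{avg}_iG_{ik}^2\le49\sigma^2$ for every $k$, return "none". Otherwise choose a violating $k$ and set $v=g_k$.
4. If $\mathrm{avg}_iE_{ik}^2\ge9\sigma^2$, return $v$. Otherwise set $g_i\leftarrow\mathrm{clip}(g_i+(E_{ik}-G_{ik})v)$ for all $i$.

**Termination.** By Lemma D.2, each update in step 1 lowers $\Psi$ by at least $4\gamma^2/M$. In step 4, the estimated coefficients have root mean square above $4\sigma$, and each has error at most $\sigma$. The true coefficients thus have root mean square above $3\sigma$, and $\Psi$ drops by at least $8\sigma^2$. There are polynomially many updates. Each reuses the existing circuits, so circuit sizes add.

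**A returned feature is valid.** The true root mean square of $(f_i,v)_\nu$ is at least $5\sigma/2$. Fact (b) gives the claim.

**The answer "none" is valid.** In this case $\mathrm{avg}_{i,k}|(g_i,g_k)_\nu|\le8\sigma$. Fix $b\in\mathcal B$ and let $\tilde b=\min\{b,\Gamma\nu\}$. For suitable signs $\xi_i$,
$$\mathrm{avg}_i|\langle\tilde b,g_i\rangle|=\langle\tilde b,\mathrm{avg}_i\,\xi_ig_i\rangle\le\Gamma\|\mathrm{avg}_i\,\xi_ig_i\|_\nu\le\Gamma\sqrt{8\sigma}=\alpha/\Gamma .$$
Step 1 gives $|\langle b,f_i-g_i\rangle|\le2\alpha$, and coverage gives $|b-\tilde b|\le\alpha$. Thus $|\langle b,f_i\rangle|\le|\langle\tilde b,g_i\rangle|+3\alpha$. By fact (a),
$$\mathbb E_\mu\big(|\langle b,f(x,\cdot)\rangle|-3\alpha\big)_+\le2\alpha/\Gamma .$$
Split $a\in\mathcal A$ into $\min\{a,\Gamma\mu\}$ and a remainder of mass at most $\alpha$. Then
$$|\langle a\otimes b,f\rangle|\le3\alpha+\Gamma\cdot\frac{2\alpha}{\Gamma}+\alpha=6\alpha. \qquad ∎$$

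### B.3 Proof of Lemma 5.3

Let $\pi=\mu\otimes\nu$, and let $r$ be the input. We maintain a function $\hat r$, initially zero, through updates of the form
$$\hat r(x,z)\leftarrow\mathrm{clip}\big(\hat r(x,z)+u(x)c(z)\big).$$
Here $u$ is a program, while $c$ may query $r$. Repeat the following steps.

**Step 1.** Apply Lemma B.1 to $(r-\hat r)/2$, with the roles of $X$ and $Z$ exchanged. If it returns "none", go to Step 2.

Otherwise it returns $u$ such that $c^*(z)=\mathbb E_{x\sim\mu}[u(x)(r-\hat r)(x,z)]$ satisfies $\|c^*\|_\nu\ge2\sigma$. Replace this expectation by an average over a stored sample of points $x$, obtaining $c$ with $\|c-c^*\|_\nu\le\sigma$. Update $\hat r$ with $u\otimes c$. By Lemma D.2 applied to each $z$, the quantity $\|r-\hat r\|_\pi^2$ drops by at least $3\sigma^2$. Repeat Step 1.

**Step 2.** Apply Lemma B.1 to $\hat r$. If it returns "none", return "none". This is valid because
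$$|\langle a\otimes b,r\rangle|\le|\langle a\otimes b,r-\hat r\rangle|+|\langle a\otimes b,\hat r\rangle|\le12\alpha+6\alpha .$$

Otherwise it returns $v$ such that $u^*(x)=\mathbb E_{z\sim\nu}[v(z)\hat r(x,z)]$ satisfies $\|u^*\|_\mu\ge\sigma$. Replace this expectation by an average over stored points $z_j$, obtaining $u$ with $\|u-u^*\|_\mu\le\sigma/4$. The values $c(z_j)$ from earlier updates can be stored as constants, so $u$ is a program. Moreover,
$$(u\otimes v,\hat r)_\pi=(u,u^*)_\mu\ge3\sigma^2/4 .$$

**Step 3.** Estimate $(u\otimes v,r)_\pi$ to within $\sigma^2/8$. If the estimate is at least $3\sigma^2/8$, return $u\otimes v$, whose advantage is at least $\sigma^2/4$.

Otherwise $(u\otimes v,\hat r-r)_\pi\ge\sigma^2/4$. Update $\hat r$ with $c=-\sigma^2v/4$, which lowers $\|r-\hat r\|_\pi^2$ by at least $\sigma^4/16$. Return to Step 1.

**Resources.** There are at most $16/\sigma^4$ updates. To evaluate $\hat r(x,z)$, replay the updates in order at the points $(x',z)$, where $x'$ is $x$ or a stored sample point. This computes each $c(z)$ in turn, with polynomially many queries to $r$. Each program $u$ from Step 2 adds polynomially many gates on top of earlier programs evaluated at the same $x$. The stated bounds follow. ∎

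### B.4 Proof of Theorem 5.4

We analyze the algorithm at accuracy $\varepsilon$ and rescale at the end. Let $Q^\star$ attain $\mathrm{OPT}$, and take the classes $\mathcal Q_I$ from Theorem 4.1. Let $\sigma_0=\alpha_0^2/(8\Gamma^4)$ and $\gamma=\sigma_0^2/(4\Gamma)$.

We prove by induction that each dyadic block $I$ of length $2^\ell<H$ satisfies three conditions.

1. $R_I$ has full support and $(\Gamma,\alpha_\ell)$-covers $\mathcal Q_I$.
2. $(\mathcal Q_I,R_I)$ has an $(\alpha_\ell,\gamma)$-detector.
3. A program computes $c_IR_I$, for a constant $c_I$ with $|\ln c_I|\le(2^\ell-1)\varepsilon/H$.

**Base Case.** Since $\Gamma\ge A$, the uniform distribution covers $\mathcal Q_I$. The detector reads all $A$ values of $r$. It returns $\mathrm{sign}(r)$ if $\max|r|>\alpha_0$, and "none" otherwise. Its advantage is at least $\alpha_0/A\ge\gamma$.

**Inductive Step.** Let $\pi=R_{I_1}\otimes R_{I_2}$. Lemma 5.3 and the splitting property give an $(\alpha',\sigma_0^2/4)$-detector for $(\mathcal Q_I,\pi)$, where $\alpha'=18S'\alpha_{\ell-1}$.

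By condition 3, we can evaluate $F^0/\pi$ for $F^0=2F_I/(c_{I_1}c_{I_2})$. This measure satisfies $F_I\le F^0$ and $|F^0|\le4B$. For $k=1,\dots,N$, with $N=\lceil4B/\alpha'\rceil$, let $w_k$ be the output of Fit on $F^{k-1}$, and put
$$F^k=(F^{k-1}-\pi w_k)_+,\qquad g_k=\mathrm{ov}(F^{k-1},\pi w_k).$$

Since $\sum_kg_k\le4B$, some $g_k$ is at most $\alpha'$. For that $k$ and every $q\in\mathcal Q_I$, Lemma 5.2 gives
$$\mathrm{ov}(F^N,q)\le\mathrm{ov}(F^{k-1},q)\le8\alpha'.$$
Lemma 5.2 also gives $|\pi w_k|\le8+g_k$ for every $k$. Hence $w=\sum_kw_k$ satisfies
$$Z:=|\pi w|\le8N+4B\le\Gamma,\qquad w\ge N\alpha'\ge1 .$$

Set $R_I=\pi w/Z$. Since $F^N=(F^0-\pi w)_+$,
$$\sum(q-\Gamma R_I)_+\le\sum(q-F^0)_++\mathrm{ov}(F^N,q)\le\alpha_0+8\alpha'\le\alpha_\ell .$$
This is condition 1. For condition 2, return $u/w$ whenever the detector for $\pi$ returns $u$. Then $|u/w|\le1$ and
$$\mathbb E_{R_I}[(u/w)r]=\mathbb E_\pi[ur]/Z\ge\gamma .$$
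For condition 3, estimate $Z=\mathbb E_\pi w$ to within a factor $e^{\varepsilon/H}$.

**Final Step.** At the root, $\alpha'\le\varepsilon/8$. We can evaluate $cP/\pi$ for a constant $c$ with $|c-1|\le2\varepsilon$. Apply Fit to $cP$. Normalizing $\pi w$ lowers its overlap by at most $(|\pi w|-1)_+$, so
$$\mathrm{ov}(cP,\widehat Q)\ge\mathrm{ov}(cP,Q^\circ)-\varepsilon .$$
Replacing $cP$ by $P$ changes each side by at most $2\varepsilon$. The overlap property then gives $\mathrm{TV}(P,\widehat Q)\le\mathrm{OPT}+7\varepsilon$. Including Lemma 3.1, the excess error is at most $9\varepsilon$.

**Running Time.** Take $\beta=2^{-C\Gamma}$ for a large constant $C$, and cap each search loop at its proved bound. All loop lengths, sample sizes and ratios $\max w/\min w$ are then $\Gamma^{O(1)}$. We sample $R_I$ and $\widehat Q$ by rejection from $\pi$.

At level $\ell$, let $p_\ell$ bound the program sizes, the number of queries made by a detector, and the expected cost of a draw. Let $t_\ell$ bound a detector's time, excluding the cost of answering its own queries. Lemma 5.3 and the construction above give
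$$p_\ell\le\Gamma^{O(1)}p_{\ell-1},\qquad t_\ell\le\Gamma^{O(1)}\big(t_{\ell-1}+p_{\ell-1}^2\big).$$
The total time is therefore $\Gamma^{O(d)}$. Finally, $\log\Gamma=O(L\log n)$ and $L=O(\log(1/\varepsilon)+d\log S')$, which gives the stated bound.

There are $\Gamma^{O(\log\Gamma)}$ estimates, so all succeed with probability at least $1-\varepsilon$. With Lemma 3.1 and Theorem 4.1, the total failure probability is at most $3\varepsilon$. Rescaling $\varepsilon$ by 9 completes the proof. ∎

## C Proofs of Section 6

In this appendix, norms and inner products are unweighted. A function on $\Sigma^H$ has *width* $D$ if, at every position, its prefix-by-suffix matrix has rank at most $D$. A *tensor train* is a function $h(y)=M_1(y_1)\cdots M_H(y_H)$ given by explicit matrices.

### C.1 A Single Sweep

**Lemma C.1.** *Let $\pi$ have computable conditional probabilities, and let $f=c\sqrt\pi$, where $c:\Sigma^H\to[-1,1]$ is given by queries. In time $\mathrm{poly}(H,A,D,1/\kappa,\log(1/\beta))$ we can find a tensor train $h$ with $\|h\|=1$ and the following property. If some $g$ of width $D$ and norm at most 1 has $|\langle f,g\rangle|\ge\kappa$, then $|\langle f,h\rangle|\ge\kappa/2$.*

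*Proof.* Let $\tau=\kappa^2/(12DH^2)$. We build subspaces $V_t\subseteq\mathbb R^{\Sigma^t}$, starting from $V_0=\mathbb R$. Given an orthonormal basis $(e_i)$ of $V_{t-1}\otimes\mathbb R^\Sigma$, let
$$C_{ij}=\sum_z\langle e_i,f(\cdot,z)\rangle\,\langle e_j,f(\cdot,z)\rangle .$$
This matrix is positive semidefinite, with trace at most 1.

To estimate it, draw independent prefixes $x,x'\sim\pi$ of length $t$. Then draw $z$ from the average of $\pi(\cdot\mid x)$ and $\pi(\cdot\mid x')$. The variable
$$\frac{e_i(x)e_j(x')}{\sqrt{\pi(x)\pi(x')}}\;c(x,z)\,c(x',z)\;\frac{2\sqrt{\pi(z\mid x)\pi(z\mid x')}}{\pi(z\mid x)+\pi(z\mid x')}$$
has mean $C_{ij}$ and second moment at most 1. Median-of-means therefore gives a symmetric $\widehat C$ with $\|\widehat C-C\|_{\rm op}\le\tau$.

Let $V_t$ be the span of the eigenvectors of $\widehat C$ with eigenvalue at least $2\tau$. The quadratic form of $C$ is at least $\tau$ on unit vectors of $V_t$, so $\dim V_t\le1/\tau$. It is at most $3\tau$ on unit vectors orthogonal to $V_t$.

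Let $\Pi_t$ project onto $V_t\otimes\mathbb R^{\Sigma^{H-t}}$. At position $t$, the matrix $(\Pi_{t-1}-\Pi_t)f$ has operator norm at most $\sqrt{3\tau}$, and $g$ has nuclear norm at most $\sqrt D$. Summing over $t$,
$$|\langle f-\Pi_Hf,g\rangle|\le H\sqrt{3\tau D}=\kappa/2 .$$
Thus $\|\Pi_Hf\|\ge\kappa/2$ whenever $g$ exists. At $t=H$ the matrix $C$ has rank at most 1, so $\dim V_H\le1$. Return the unit vector spanning $V_H$, or any unit tensor train if $V_H=0$. The successive changes of basis express it as a tensor train. ∎

### C.2 Proof of Theorem 6.1

Apply Lemma 3.1. Fix a comparator $Q^\star=\sum_{j\le k}Q_j$ within $\varepsilon$ of the infimum, with the mixture weights included in the $Q_j$.

Each string has at most one path in $Q_j$. Raising every nonzero transition weight to the power $\frac12+i\omega$ therefore computes $Q_j^{1/2+i\omega}$, which has complex rank at most $S$ at every position. Taking real parts,
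$$g_{j,\omega,\varphi}=\sqrt{Q_j}\,\cos(\omega\ln Q_j+\varphi)$$
has width $2S$ and norm at most 1. We set it to zero where $Q_j=0$.

**Step 1: Learn a reset distribution.** Let $\kappa=\varepsilon/k$ and $N=\lceil16/\kappa^2\rceil+1$. Define
$$U_i=\Big\{y:\sum_{l<i}h_l(y)^2<\kappa^2P(y)/16\Big\}.$$
For $i=1,\dots,N$, obtain $h_i$ by applying Lemma C.1 to $f=\mathbf 1_{U_i}\sqrt P$.

Suppose that $\min\{P,Q_j\}$ gives $U_i$ mass at least $\kappa$ for some $j$. Then $\langle f,\sqrt{Q_j}\rangle\ge\kappa$, so $|\langle f,h_i\rangle|\ge\kappa/2$. The set $U_{i+1}$ contributes at most $\kappa/4$ to this inner product. By Cauchy–Schwarz, $P(U_i\setminus U_{i+1})\ge\kappa^2/16$.

This cannot happen in all $N$ rounds. The sets $U_i$ are nested, so each $\min\{P,Q_j\}$ gives $U_{N+1}$ mass less than $\kappa$.

Let $R$ be the average of $h_1^2,\dots,h_N^2$ and the uniform distribution. Its conditional probabilities are computable by matrix multiplication. Outside $U_{N+1}$ we have $P\le\Lambda R$, where $\Lambda=16(N+1)/\kappa^2$.

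**Step 2: Truncate the comparator.** Let $q=\sum_j\min\{Q_j,\Lambda R\}$. At each point outside $U_{N+1}$, either $q=Q^\star$ or $q\ge P$. Hence
$$\mathrm{ov}(P,q)\ge\mathrm{ov}(P,Q^\star)-\varepsilon .$$

**Step 3: Build a detector for $(\{q\},R)$.** Let $\omega$ be Cauchy with scale $1/2$, and let $\varphi$ be uniform on $[0,2\pi]$. For $a,b>0$,
$$\min\{a,b\}=\sqrt{ab}\,e^{-|\ln a-\ln b|/2}=2\sqrt{ab}\ \mathbb E\big[\cos(\omega\ln a+\varphi)\cos(\omega\ln b+\varphi)\big].$$
Given a reward $r$, put $\chi=\cos(\omega\ln(\Lambda R)+\varphi)$ and $f=r\chi\sqrt R$. Then
$$\langle q,r\rangle=2\sqrt\Lambda\sum_j\mathbb E\,\langle g_{j,\omega,\varphi},f\rangle .$$

Let $\lambda=\varepsilon/(4k\sqrt\Lambda)$, and suppose $|\langle q,r\rangle|>\varepsilon$. Each inner product is at most 1 in absolute value. So, with probability at least $\lambda$ over $(\omega,\varphi)$, some $j$ has $|\langle g_{j,\omega,\varphi},f\rangle|\ge\lambda$. In that event, Lemma C.1 returns $h$ such that $u_0=\chi h/\sqrt R$ satisfies
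$$\mathbb E_Ru_0^2\le1,\qquad|\mathbb E_R[u_0r]|\ge\lambda/2 .$$
Truncating $u_0$ at magnitude $4/\lambda$ changes this correlation by at most $\lambda/4$. Thus $u=\mathrm{clip}(\lambda u_0/4)$ has $|\mathbb E_R[ur]|\ge\lambda^2/16$.

Try $\lceil\lambda^{-1}\ln(1/\beta)\rceil$ independent pairs $(\omega,\varphi)$, and estimate each resulting correlation to within $\lambda^2/64$. If an estimate has magnitude at least $3\lambda^2/64$, return that $u$ with the matching sign. Otherwise return "none". This is an $(\varepsilon,\lambda^2/32)$-detector.

**Final Result.** Apply Lemma 5.2 with $F=P$ and $\pi=R$, and normalize. The result satisfies
$$\mathrm{ov}(P,\widehat Q)\ge\mathrm{ov}(P,Q^\star)-8\varepsilon,$$
and it can be sampled by rejection from $R$. Every step takes polynomial time, so an inverse-polynomial $\beta$ suffices for the union bound. Rescaling $\varepsilon$ completes the proof. ∎

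## D Useful Lemmas

**Lemma D.1 (Concentration in Hilbert Space).** *Let $X_1,\dots,X_M$ be i.i.d. in a real Hilbert space, with $\|X_i\|\le c$. With probability at least $1-\beta$,*
$$\Big\|\frac1M\sum_iX_i-\mathbb EX_1\Big\|\le\frac{c\,\big(1+\sqrt{2\ln(1/\beta)}\big)}{\sqrt M}.$$

*Proof.* The expected norm is at most $c/\sqrt M$ by a variance calculation. Apply McDiarmid's inequality with differences $2c/M$. ∎

**Lemma D.2 (Energy Decrement).** *Let $f,g,u$ take values in $[-1,1]$, and let $c^*=(f-g,u)_\nu$. For every real $c$,*
$$\|f-\mathrm{clip}(g+cu)\|_\nu^2\le\|f-g\|_\nu^2-(c^*)^2+(c-c^*)^2 .$$
*In particular, the decrease is at least $c^2$ when $c$ lies between $0$ and $c^*$.*

*Proof.* Clipping does not increase the distance to $f$. Expand the square and use $\|u\|_\nu\le1$. ∎
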